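# AGREEMENT AMONG WRONG ANSWERS: BOOTSTRAPPING FROM ZERO FOR COHERENT POLICIES WITH LEARNABLE STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a model that almost never solves a $T$-step problem learn to solve it by observing only which of its final answers agree? We determine the worst-case cost, up to polynomial factors, when rollouts can branch from earlier prefixes. We make two assumptions. First, from every prefix, including a wrong one, the base policy takes a valid step with probability at least $\eta$ and makes any one semantic error with probability at most $\beta<\eta$. Second, step validity could be learned from labels with at most $M$ mistakes. Let $\kappa\le\beta$ be the per-step rate at which separate lines of reasoning merge into one answer.

We give an algorithm that uses no labels, seed tests or comparisons of intermediate steps. With high probability it reaches pass@1 at least $1-\epsilon$ after
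$$\mathrm{poly}\big(T,M,1/(\eta-\beta),1/\epsilon\big)\cdot(1-\kappa/\eta)^{-T}$$
executions. A lower bound matches the exponential factor. The dependence on $T$ is therefore polynomial when $\kappa/\eta=\mathcal O(\log T/T)$, although the initial pass rate can be $\eta^T$ and the most frequent answer can be wrong. In contrast, even at $\kappa=0$, any method that sees only ground-truth pass/fail rewards needs $\Omega(\eta^{-T})$ executions in the worst case. Without the learnability assumption, so does every method.

## 1 INTRODUCTION

Consensus training rewards a model for agreeing with its own samples (Zuo et al., 2025; Mohri et al., 2026). Anonymous (2027) propose it as a remedy for the cold start in code generation, where no sampled program is correct. Their thesis is that disagreements among failing candidates can replace a Process Reward Model (PRM).

**The Problem.** Their analysis shows when a consensus signal exists, but its improvement guarantee assumes that the signal favors the valid behavior. It also leaves a dilemma. At per-step accuracy $\eta$, two fully valid trajectories appear only after $\Omega(\eta^{-T})$ samples. Matching individual steps lowers this to order $1/\eta$, but requires recognizing when differently worded steps mean the same thing. That difficulty was the reason for comparing answers in the first place. We ask whether final answers alone can supply correct step-level supervision.

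**The Idea of the Solution.** A student who makes an early slip usually goes on computing consistently from the wrong value. Suppose we branch such a solution just before its last step. Every resulting answer may be wrong, yet the valid last steps all give the *same* wrong answer. Agreement therefore labels the last step. A classifier trained on such labels makes the last step reliable, and agreement then labels the step before it.

Two obstacles remain. Errors in self-generated labels could compound over $T$ levels, and checking every label by recursive voting takes exponential time. We remove the first by showing that a near-unanimous vote is trustworthy *however bad the classifier is*, provided each step is chosen from sufficiently many accepted candidates. We remove the second by following a single chain of failed votes, which ends at a mistake of the classifier.

Our contributions are:

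1. **Bootstrapping from Answer Agreement.** Under a coherence gap $\beta<\eta$ and a mistake bound $M$, we learn a PRM and an accurate policy at cost $(1-\kappa/\eta)^{-T}$ times a polynomial (Theorem 1). The assumptions may fail on a small, quantified fraction of steps.
2. **The Exact Exponential Rate.** No label-free algorithm improves that factor in the worst case (Theorem 3).
3. **Exponential Separations.** In this model, agreement can be exponentially more useful than a perfect pass/fail verifier. Learnability is necessary for the gain (Theorem 4), and two natural weakenings of the coherence gap destroy it (Proposition 5).

**Related Work.** *Sharpening* analyses describe label-free training as concentrating on what the model already prefers (Huang et al., 2025; He et al., 2026). Our target need be neither the most likely trace nor the most likely answer. *Outcome and process supervision* are comparable under coverage assumptions (Jia et al., 2025). Off the base model's support, Mousavi-Hosseini & Erdogdu (2026) prove an exponential barrier for outcome rewards and avoid it with a process reward oracle.

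*Learned verifiers* are the closest precedent. Balcan et al. (2026) amplify a weak generator by filtering its steps with an online-learned verifier, using a labeling oracle. We adopt that architecture and show how to do without the oracle. *Automatic PRM construction* has been studied empirically with reference answers (Wang et al., 2024) and without them (Gadetsky et al., 2026). Khanbayov & Kurban (2026) observe that high agreement certifies a single vote when errors are diffuse. We need such a certificate over many steps, for a policy that training keeps changing.

Several ideas are classical. Comparing prefixes through their continuations comes from automata learning (Angluin, 1987). Descending to a faulty step comes from algorithmic debugging (Shapiro, 1983), with a relative in RL (Krishnamurthy et al., 2016). Impagliazzo & Wigderson (2001) use learning to shorten an exponential recursion.

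## 2 PROBLEM FORMULATION

A prompt $x\sim\mathcal D$ is followed by $T$ steps from a countable set. A *prefix* is $h=(x,a_1,\dots,a_t)$, and $ha$ is its extension by the step $a$. The base policy is $\pi_0(\cdot\mid h)$, and we ignore steps of probability zero. A *trace* $y$ is a prefix with all $T$ steps. It has an answer $\mathsf E(y)$, such as a program's outputs on a fixed set of inputs. An *execution* is one evaluation of $\mathsf E$. Our algorithm samples from $\pi_0$ at prefixes it has already generated, and uses answers only to test them for equality.

**Implied answers.** Each prefix has an unobserved *implied answer* $V(h)$, thought of as the result of finishing $h$ with no further error. We require that $V(x)$ be the correct answer and that $V(y)=\mathsf E(y)$ for traces. A step $a$ is *valid* at $h$ if $V(ha)=V(h)$. We write $g(h,a)\in\{0,1\}$ for its validity.

**Assumption A1 (Coherence Gap).** *There are $0\le\beta<\eta\le1$ such that, at every incomplete prefix $h$ and for every $z\ne V(h)$,*
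$$\pi_0\big(V(ha)=V(h)\mid h\big)\ge\eta,\qquad \pi_0\big(V(ha)=z\mid h\big)\le\beta .$$

Valid steps may be a small minority, and each of their wordings may be rare. The next condition measures how often different errors end in the same answer. The set $Z(h)$ represents the answers reachable from $h$ without such a coincidence.

**Assumption A2 (Merge Rate $\kappa\le\beta$).** *There are sets of answers $Z(h)\ni V(h)$, with $Z(y)=\{\mathsf E(y)\}$ for traces, such that at every incomplete $h$:*

1. *$Z(ha)\cap Z(ha')=\emptyset$ whenever $V(ha)\ne V(ha')$;*
2. *$\pi_0\big(z\in Z(ha)\mid h\big)\le\kappa$ for every $z\notin Z(h)$.*

Taking $Z(h)=\{V(h)\}$ shows that **A1 always implies A2 with $\kappa=\beta$**, even if errors cancel or coincide arbitrarily. At the other extreme, suppose that inequivalent steps from a common prefix never lead to a common answer. Taking $Z(h)$ to be all answers reachable from $h$ then gives $\kappa=0$.

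**Assumption A3 (Learnability).** *We have a learner that maintains a classifier $f(h,a)\in\{0,1\}$. Any sequence of examples labeled by $g$, each misclassified by the current $f$ when supplied, has length at most $M$.*

If $g$ belongs to a known finite class $\mathcal G$, halving gives $M=\log_2|\mathcal G|$ (Littlestone, 1988). If $g$ is linear with margin $\mu$ in features of norm at most one, the perceptron gives $M=\mu^{-2}$ and is computationally efficient. A3 says only that labels would suffice. It does not provide any.

**Illustrative example.** At each correct prefix, the policy has two wordings of the valid step, each of probability $0.3$, and one wrong step of probability $0.4$. After a wrong step it proceeds deterministically to an answer specific to that error. Here $\eta=0.6$, $\beta=0.4$ and $\kappa=0$. The correct answer has probability $0.6^T$, while one wrong answer has probability $0.4$. For $T\ge2$, greedy decoding and plurality voting with unlimited samples both fail. Given A3, our algorithm succeeds at polynomial cost.

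**Imperfect assumptions.** We also allow some pairs $(h,a)$ to be *exceptional*. A prefix is *regular* if it contains no exceptional step. We say that A1–A3 hold *with exception rate $\xi$* if:

- At each regular incomplete prefix, exceptional steps have total probability at most $\xi$.
- $V$ and $Z$ are defined everywhere, with $V(h)\in Z(h)$. All other requirements on them are imposed only when $h$ or $y$ is regular.
- The learner makes at most $M+cL$ mistakes, for some $c\ge1$. Here $L$ counts the *spoiled* examples $(h,a,\ell)$ supplied, meaning those with $ha$ irregular or $\ell\ne g(h,a)$.

Realizability is then needed only on unspoiled examples. Weighted majority gives $M=2.41\log_2|\mathcal G|$ and $c=2.41$ (Littlestone & Warmuth, 1994). After $N$ mistakes the perceptron satisfies $\mu(N-L)-L\le\sqrt N$, which gives $M=\mu^{-2}$ and $c=4/\mu$. In the *exact model* there are no exceptions. There we set $\xi=0$ and $c=1$, and use the mistake bound only for $L=0$.

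## 3 ALGORITHMIC FRAMEWORK

### 3.1 From Filtered Rollouts to Reliable Votes

**The filtered policy $\pi_f$.** At each incomplete prefix, draw a *batch* of $K$ independent steps from $\pi_0$. If $f$ accepts fewer than $\theta K$ of them, counted with multiplicity, the rollout *stalls* and returns no answer. Otherwise append a uniformly random accepted member of the batch. We take $\theta$ slightly below $\eta$. The quota prevents the classifier from creating agreement by accepting only one kind of error.

**Votes.** A *vote* at $h$ runs $m$ independent rollouts of $\pi_f$ from $h$. It returns $z$ if at least $(1-\tau)m$ of them return $z$, and otherwise *fails*. A vote at a trace returns its answer.

**Witnesses.** Given a failed vote, choose one of its rollouts uniformly at random. If it stalled, it is the *witness*. Otherwise choose a second rollout uniformly among those that did not return the same answer, of which there are more than $\tau m$. The two together are the witness. Let $U(h)$ consist of:

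- the strict extensions of $h$ visited by the witness;
- the prefixes $ha$, for $a$ in the first batch of the first chosen rollout;
- the prefixes $h'a$, for $a$ in the batch at which a witness rollout stalled at $h'$, if one did.

Then $|U(h)|\le2(T+K)$, and every member of $U(h)$ is longer than $h$.

### 3.2 Bootstrapping from Zero: Consensus Descent

> **Algorithm 1: Consensus Descent**
>
> **Input:** Prompt distribution $\mathcal D$, base policy $\pi_0$, learner with classifier $f$.
>
> **for** each of at most $P$ phases **do**
>
> 1. **Check.** Vote on $n$ fresh prompts. If no vote fails, **return** $\pi_f$. Otherwise let $h$ be a prompt whose vote failed.
> 2. **Descend.** Draw a witness for the failed vote at $h$, and vote at every prefix in $U(h)$. If one of these votes fails, replace $h$ by that prefix and repeat Step 2.
> 3. **Label.** For $u\in U(h)$, let $\widehat V(u)$ be the result of its vote. Let $\widehat V(h)$ be the most frequent value of $\widehat V(ha)$ over the first batch. Give the label $\mathbb I[\widehat V(h'a)=\widehat V(h')]$ to each step $(h',a)$ taken by the witness or lying in its stalling batch.
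> 4. **Update.** If $f$ disagrees with any of these labels, supply one such example to the learner.
>
> **end for**

**Parameters.** Fix $\epsilon,\delta\in(0,1)$ and put $\gamma=\eta-\beta$. Set
$$s=\frac{\gamma\eta}{2(\eta+\kappa T)},\qquad \theta=\eta-s,\qquad \lambda=\frac{\gamma}{2e\eta}\Big(1-\frac\kappa\eta\Big)^{T},\qquad \tau=\frac{\min\{\lambda,\epsilon\}}4,$$
$$P=\Big\lceil2M+12c\ln\frac3\delta\Big\rceil,\quad n=\Big\lceil\frac2\epsilon\ln\frac{3P}\delta\Big\rceil,\quad K=\Big\lceil\frac{8\eta\Lambda}{s^2}\Big\rceil,\quad m=\Big\lceil\frac{48cT\Lambda}\tau\Big\rceil .$$
Let $C=P\,(n+2T(T+K))$. Here $\Lambda$ is the least positive integer with
$$12\,CmTK\le\delta e^{\Lambda}.\tag{1}$$
The left side grows polynomially in $\Lambda$, so $\Lambda=\mathcal O(\log(PT/(\delta\tau s)))$.

## 4 THEORETICAL ANALYSIS AND FUNDAMENTAL LIMITS

We address three questions. (1) *Does agreement lead to correct answers?* (2) *What determines the cost?* (3) *Which ingredients are needed?* Proofs are in Appendices B and C.

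### 4.1 Correctness and Sample Complexity

**Theorem 1 (Bootstrapping from Answer Agreement).** *Suppose A1–A3 hold exactly, or with exception rate $\xi\le\tau/(16cT^2K)$. Algorithm 1 uses at most*
$$Cm\le\mathrm{poly}\Big(T,M,c,\frac1{\eta-\beta},\frac1\epsilon,\log\frac1\delta\Big)\cdot\Big(1-\frac\kappa\eta\Big)^{-T}$$
*executions and at most $CmTK$ step samples. With probability at least $1-\delta$, it returns a policy whose pass@1 on $\mathcal D$ is at least $1-\epsilon$. In the exact model, on the same event, every step label it produces is correct.*

The distribution $\mathcal D$ may be a single prompt, in which case the last vote returns the correct answer. The proof uses A3 only to show that a policy is returned. With any learner, including a neural network, the probability of returning an inaccurate policy is at most $\delta$.

**Corollary 2 (Process-Level Cost from Outcomes).** *In the exact model, suppose $\beta\le\eta/2$ and $\kappa\le\eta/T$. Then $K=\widetilde{\mathcal O}(1/\eta)$, and the number of executions is*
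$$\widetilde{\mathcal O}\Big(\frac{(M+1)T}{\epsilon}\Big(\frac1\epsilon+T^2+\frac T\eta\Big)\Big).$$

Anonymous (2027) obtain group size of order $1/\eta$ by matching steps. Under our assumptions, nearly the same number of candidates per step suffices without matching them, and yields an accurate policy. Their $\Omega(\eta^{-T})$ bound concerns waiting for two valid trajectories from the base policy, which Algorithm 1 never does.

### 4.2 The Merge Rate Determines the Exponent

All lower bounds use one prompt, the step set $[A]=\{1,\dots,A\}$, uniform $\pi_0$, and no exceptions. The algorithm knows the family of instances and may execute any traces it chooses adaptively. Unless stated otherwise, it reads their answers in full. This access includes branching, editing and querying probabilities.

**Theorem 3 (Matching Lower Bound).** *Let $0<\kappa\le\beta<\eta$ and $\eta+\kappa\le1$, with $\eta A$ and $\kappa A$ integers. There is a family satisfying A1–A3 with $M\le AT$ such that any algorithm naming the correct answer with probability at least $2/3$ on every member needs at least*
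$$\tfrac13(1-\kappa/\eta)^{-T}$$
*executions.*

Fix $0<\beta<\eta<1$ and allow $M$ polynomial in $T$. Then the worst-case cost is polynomial **if and only if** $\kappa=\mathcal O(\log T/T)$. For necessity, take $A=T$, round $\eta$ up to a multiple of $1/T$, and round $\min\{\kappa,1-\eta\}$ down.

### 4.3 Necessity of Comparison, Learning and Coherence

**Theorem 4 (Exponential Separations).** *Let $0<\eta<1$, and consider algorithms that make $Q$ executions and output a trace.*

1. *(Ground truth without comparison.) Let $\eta A\ge2$ be an integer. There is a family satisfying A1–A3 with $\beta=1/A$, $\kappa=0$ and $M\le AT$ with the following property. Any algorithm that observes only whether each answer is correct succeeds with probability at most $(Q+1)\eta^T$ on some member.*
2. *(Comparison without learnability.) For all $A$ sufficiently large in terms of $\eta$ and $T$, there is a family satisfying A1–A2 with $\beta=1/A$ and $\kappa=0$ with the following property. Any algorithm, even one told the correct answer, outputs a correct trace with probability at most $3(Q+1)\eta^T$ on some member.*

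Part 1 is the standard combination-lock argument. It becomes a separation because Algorithm 1 solves the same family with $\mathrm{poly}(A,T)$ executions and no ground truth. Part 2 shows that voting and tree search alone gain only a constant factor over blind sampling in the worst case. The improvement in Theorem 1 thus depends on generalization across prefixes.

**Proposition 5 (Weaker Coherence Does Not Suffice).** *Even with $\kappa=0$ and $M\le AT$:*

1. *If A1 is required only at prefixes with $V(h)=V(x)$, the bound of Theorem 4(1) holds for algorithms that read all answers.*
2. *Suppose A1 is replaced by the requirement that, at every incomplete prefix, the valid steps outweigh each wrong implied answer by at least $0.1$. Then naming the correct answer with probability $2/3$ can require $\frac13(7/4)^T$ executions.*

## 5 CONCLUSION

For a policy that carries its errors forward coherently, and whose step validity is learnable, agreement among wrong answers can replace step-level annotation. The worst-case exponential cost is $(1-\kappa/\eta)^{-T}$, which can be polynomial even when the pass rate is exponentially small. It remains open whether a plain policy-gradient update can achieve the same guarantee.

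## A LIMITATIONS

The results are theoretical, and we have not measured $\eta$, $\beta$ or $\kappa$ for any language model. The algorithm needs these parameters and a bound on $M$. It filters the base policy with a learned PRM, so Theorem 1 is not a guarantee for GRPO.

Beyond the permitted exception rate, A1 excludes misconceptions that are more likely than the valid step. It also excludes errors after which the policy stops reasoning consistently. Small answer spaces and shared crash outputs can make $\kappa$ large or violate A1.

The lower bounds are worst-case, and particular classes may be easier. We do not claim that the polynomial factors are optimal.

## B PROOF OF THE BOOTSTRAPPING GUARANTEE

We use the standard bounds for a binomial variable $X$ with mean $\nu$:
$$\mathbb P[X\le\nu-t]\le e^{-t^2/(2\nu)},\qquad \mathbb P[X\ge\nu+t]\le e^{-t^2/(2\nu+2t/3)}.$$
In particular, $\mathbb P[X\le\nu/2]\le e^{-\nu/8}$ and $\mathbb P[X\ge2\nu]\le e^{-\nu/3}$. Since $s\le\gamma/2$, we have $\theta\ge\beta+\gamma/2\ge\eta/2$.

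### B.1 No Classifier Can Force a Wrong Answer

**Lemma 6 (Escape).** *Let $f$ be any classifier, $h$ a regular prefix, and $z\ne V(h)$. With probability at least $\lambda$, a rollout of $\pi_f$ from $h$ stalls, takes an exceptional step, or returns an answer other than $z$.*

*Proof.* Let $B$ be a set of steps. Given a batch, the probability of moving into $B$ is at most the number of batch members in $B$ divided by $\theta K$. Taking expectations,
$$\mathbb P[\text{the rollout moves from }h\text{ by a step in }B]\le\pi_0(B\mid h)/\theta.\tag{2}$$

Fix $z$, and let $u(h)$ be the probability of the event in the statement. Put $b=1-\beta/\theta$ and $d=1-\kappa/\theta$, both in $(0,1]$. For every regular $h$ with $r$ steps remaining, we claim:

- (a) if $z\notin Z(h)$, then $u(h)\ge d^r$;
- (b) if $z\ne V(h)$, then $u(h)\ge b\,d^r$.

We use induction on $r$. For $r=0$, either hypothesis gives $z\ne\mathsf E(h)$, so $u(h)=1$. For $r\ge1$, let $B=\{a:z\in Z(ha)\}$. Stalling or taking an exceptional step realizes the event immediately, so the induction hypothesis is needed only at regular children.

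For (a), A2(2) gives $\pi_0(B\mid h)\le\kappa$. By (2), the rollout avoids $B$ with probability at least $d$. Applying (a) to the children outside $B$ gives $u(h)\ge d\cdot d^{r-1}$.

For (b), A2(1) shows that all steps in $B$ have the same implied answer. There are two cases.

- *$B$ contains no valid step.* Then $\pi_0(B\mid h)\le\beta$ by A1. The rollout avoids $B$ with probability at least $b$, and (a) gives $u(h)\ge b\,d^{r-1}$.
- *Every step in $B$ is valid.* A step with $V(ha)=z$ would be invalid and would belong to $B$, so none exists. Thus (b) applies to every regular child, and $u(h)\ge b\,d^{r-1}$.

This proves the claim. It remains to check that $b\,d^T\ge\lambda$. We have $b\ge\gamma/(2\eta)$ and
$$d=\Big(1-\frac\kappa\eta\Big)\Big(1-\frac{\kappa s}{\theta(\eta-\kappa)}\Big),\qquad \frac{\kappa s}{\theta(\eta-\kappa)}\le\frac{2\kappa s}{\eta\gamma}=\frac{\kappa}{\eta+\kappa T}\le\frac1{T+1}.$$
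Since $(1-\frac1{T+1})^T\ge1/e$, the lemma follows. □

**Significance.** The bound holds for every $f$. The reliability of a new label therefore does not depend on the quality of earlier training, which is why label errors do not compound.

### B.2 Reliability of Votes

Call a batch at $h$ *representative* if it contains at least $\theta K$ valid steps and, for each $z\ne V(h)$, fewer than $\theta K$ steps with implied answer $z$. Call a rollout *tainted* if any of its batches contains an exceptional step. A vote at a regular prefix $h$ is *typical* if:

- (T1) it either fails or returns $V(h)$;
- (T2) all batches it draws at regular prefixes are representative;
- (T3) at most $\tau m/(8cT)$ of its rollouts are tainted.

**Lemma 7 (Typical Votes).** *Conditionally on the past, a vote at a regular prefix is typical with probability at least $1-\delta/(3C)$.*

*Proof.* We bound the failure probability of each condition.

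*(T3).* A rollout draws at most $TK$ steps, and the first exceptional one is drawn at a regular prefix. It is therefore tainted with probability at most $\xi TK\le p:=\tau/(16cT)$. The number of tainted rollouts exceeds $2mp$ with probability at most $e^{-mp/3}\le e^{-\Lambda}$.

*(T1).* By Lemma 6, a rollout returns a given $z\ne V(h)$ with probability at most $1-\lambda+p\le1-3\tau$. Condition on rollout $i$ returning such a $z$. The number of other rollouts that do not return $z$ is binomial with mean at least $3\tau(m-1)\ge2\tau m$. For the vote to return $z$, this number must be at most $\tau m$, which has probability at most $e^{-\tau m/4}\le e^{-\Lambda}$. A union bound over $i$ gives $me^{-\Lambda}$.

*(T2).* A batch at a regular prefix has fewer than $\theta K$ valid steps with probability at most $e^{-Ks^2/(2\eta)}\le e^{-\Lambda}$. Now condition on its $i$-th member being a given invalid step. The number of other members with the same implied answer is dominated by $\mathrm{Bin}(K,\beta)$. Since $K\gamma\ge4$, we have $\theta K-1\ge K\beta+K\gamma/4$. This number therefore reaches $\theta K-1$ with probability at most
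$$\exp\Big(-\frac{(K\gamma/4)^2}{2K(\beta+\gamma/12)}\Big)\le e^{-K\gamma^2/(32\eta)}\le e^{-Ks^2/(8\eta)}\le e^{-\Lambda}.$$
A vote draws at most $mT$ batches, so (T2) fails with probability at most $mT(K+1)e^{-\Lambda}$.

The three bounds sum to at most $4mTKe^{-\Lambda}$, which is at most $\delta/(3C)$ by (1). □

### B.3 Descent Finds a Mistake

A witness is *tainted* if one of its rollouts is.

**Lemma 8 (Progress).** *Consider a phase that does not return a policy. Suppose all its votes at regular prefixes are typical and none of its witnesses is tainted. Then all its labels are correct, and it supplies an unspoiled example that $f$ misclassifies.*

*Proof.* Prompts are regular. If $h$ is regular and its witness is untainted, every member of $U(h)$ is regular. By induction, all votes of the phase take place at regular prefixes.

Let $h$ be the prefix at which Step 2 ends. By (T1), $\widehat V=V$ on $U(h)$. By (T2), the first batch is representative, so $\widehat V(h)=V(h)$. All labels are therefore correct, and all labeled examples are unspoiled.

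Suppose a witness rollout stalled. Its stalling batch has at least $\theta K$ valid steps and fewer than $\theta K$ accepted steps. So $f$ rejects a valid step that Step 3 has labeled.

Otherwise the two witness rollouts returned different answers. One of these differs from $V(h)$, so $V$ changes somewhere along that rollout. The step at which it changes is invalid, was accepted by $f$, and has been labeled. □

### B.4 Proofs of Theorem 1 and Corollary 2

*Cost.* Each repetition of Step 2 lengthens $h$, and votes at traces never fail. Step 2 thus runs at most $T$ times per phase. There are at most $C$ votes, hence at most $Cm$ executions and $CmTK$ step samples. We have $1/s\le2(T+1)/\gamma$ and $1/\tau\le4/\lambda+4/\epsilon$. Since $1-\kappa/\eta\ge\gamma/\eta$, we also have $\ln(1/\lambda)\le2+(T+1)\ln(\eta/\gamma)$. So $\Lambda$, $K$ and $C$ are polynomial in the listed parameters. The only remaining factor is the single $1/\tau$ in $m$, which gives the stated bound.

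We now exclude three events, each of probability at most $\delta/3$.

*First event: some vote at a regular prefix is not typical.* Lemma 7 and a union bound give the required probability.

*Second event: many witnesses are tainted.* Witnesses are chosen with fresh randomness. By (T3), a witness drawn from a typical failed vote is tainted with conditional probability at most
$$\frac{\tau m}{8cT}\Big(\frac1m+\frac1{\tau m}\Big)\le\frac1{4cT}.$$
Let $Y$ count the tainted witnesses drawn from typical votes at regular prefixes. At most $PT$ witnesses are drawn, so $Y$ is dominated by $\mathrm{Bin}(PT,1/(4cT))$. We exclude $Y\ge P/(2c)$, which has probability at most $e^{-P/(12c)}\le\delta/3$.

*Third event: an inaccurate policy looks accurate.* Consider a phase that starts with pass@1 below $1-\epsilon$, counting stalls as failures. For a vote on a fresh prompt $x$, let $F$ be the fraction of rollouts that do not return $V(x)$. Then $\mathbb E[F]>\epsilon$, so $\mathbb P[F>\tau]\ge\epsilon-\tau\ge\epsilon/2$. The probability that all $n$ votes in Step 1 have $F\le\tau$ is at most $e^{-n\epsilon/2}\le\delta/(3P)$. We exclude this in every such phase.

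Assume from now on that none of the three events occurs.

*Accuracy.* If the algorithm returns a policy, (T1) shows that each of the last $n$ votes returned the correct answer. Each therefore had $F\le\tau$. Since the third event is excluded, pass@1 is at least $1-\epsilon$. This part does not use A3.

*Termination.* Suppose all $P$ phases end without returning a policy. Let $J$ of them contain a tainted witness. The first tainted witness of any phase comes from a vote at a regular prefix, so $J\le Y<P/(2c)$. By Lemma 8, each of the other $P-J$ phases supplies an unspoiled mistake. If $L$ spoiled examples are supplied, then $L\le J$ and the mistake bound gives
$$P-J+L\le M+cL.$$
Hence $P\le M+cJ<M+P/2$, which contradicts $P\ge2M$.

In the exact model no witness is tainted. Then $J=L=0$, and Lemma 8 shows that every label is correct. This proves Theorem 1. □

For Corollary 2, the hypotheses give $\gamma\ge\eta/2$ and $s\ge\eta/8$. Since $\kappa/\eta\le\min\{1/2,1/T\}$, they also give $(1-\kappa/\eta)^T\ge e^{-2}$. Thus $\tau=\Theta(\epsilon)$, $K=\mathcal O(\Lambda/\eta)$ and $m=\mathcal O(T\Lambda/\epsilon)$. Substituting into $Cm$ gives the claim. □

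## C PROOFS OF THE FUNDAMENTAL LIMITS

Give each nonempty sequence of steps $h$ its own answer symbol $\langle h\rangle$, distinct from $0$ and $1$. A family of at most $2^{AT}$ instances satisfies A3 with $M\le AT$, by halving.

### C.1 Proof of Theorem 3

Choose disjoint sets $S,R\subseteq[A]$ with $|S|=\eta A$ and $|R|=\kappa A$. Each instance is specified by its map $V$, with $\mathsf E=V$ on traces.

*The baseline instance.* Set $V^0(x)=0$ and
$$V^0(ha)=\begin{cases}V^0(h)&\text{if }a\in S,\\ 1&\text{if }a\in R\text{ and }V^0(h)=0,\\ \langle ha\rangle&\text{otherwise.}\end{cases}$$
Valid steps have mass $\eta$. Each wrong implied answer has mass at most $\max\{\kappa,1/A\}=\kappa$.

*The alternatives.* Let $W=(W_1,\dots,W_T)$, where $W_t\subseteq S$ and $|W_t|=(\eta-\kappa)A$. Call a prefix *hidden* if each of its steps $a_t$ lies in $W_t$. In particular, the prompt is hidden. Set $V^W=1$ on hidden prefixes and $V^W=V^0$ elsewhere.

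A prefix that is not hidden has no hidden extension, so A1 holds there as before. At an incomplete hidden prefix with $t-1$ steps we have $V^0=0$, and the next steps split as follows:

- steps in $W_t\cup R$ imply $1$, so they are valid, and they have mass $\eta$;
- steps in $S\setminus W_t$ imply $0$ and have mass $\kappa$;
- every other step implies its own symbol and has mass $1/A\le\kappa$.

All instances therefore satisfy A1, and they satisfy A2 with singleton sets $Z(h)$. There are $1+\binom{\eta A}{\kappa A}^T\le2^{AT}$ of them.

*Indistinguishability.* The correct answer is $0$ in the baseline and $1$ in every alternative, but their answer maps differ only on hidden traces. For uniformly random $W$, a fixed trace is hidden with probability at most $(1-\kappa/\eta)^T$.

Run an algorithm with $Q$ executions on the baseline and on a random alternative, using the same internal randomness. The runs coincide unless the baseline run executes a hidden trace. This has probability at most $Q(1-\kappa/\eta)^T$. The algorithm must output $0$ with probability at least $2/3$ in the first run and at most $1/3$ in the second. Hence $Q(1-\kappa/\eta)^T\ge1/3$. □

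### C.2 Proof of Theorem 4

Given a set $S_h\subseteq[A]$ for each incomplete prefix, define a *tree instance* by $V(x)=0$ and
$$V(ha)=V(h)\ \text{ if }a\in S_h,\qquad V(ha)=\langle ha\rangle\ \text{ otherwise.}$$
A trace is correct exactly when all its steps are valid. Otherwise its answer names its last invalid step.

Let $Z(h)$ consist of $V(h)$ and the symbols of all strict extensions of $h$. Then $Z(ha)\subseteq Z(h)$, and siblings with different implied answers have disjoint sets. So A2 holds with $\kappa=0$. If every $|S_h|\ge\eta A>1$, then A1 holds with $\beta=1/A$.

In both parts we bound the average success of a deterministic algorithm on a random instance. Averaging over internal randomness extends the bound to randomized algorithms. We count the output as a $(Q+1)$-st trace.

*Part 1.* For each depth $t$, independently choose a uniformly random set $S_t$ of size $\eta A$. Use it at every prefix with $t-1$ steps. This family has at most $2^{AT}$ members. As long as every reply is "incorrect", the algorithm follows a fixed list of $Q+1$ traces. It can succeed only if one of them is correct, and each is correct with probability $\eta^T$. A union bound gives the claim.

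*Part 2.* Put $\eta'=\min\{1,\eta(1+1/T)\}>\eta$. Independently for every pair $(h,a)$, place $a$ in $S_h$ with probability $\eta'$.

Condition on a transcript in which all answers so far are wrong. For each executed trace, the transcript says exactly that one specified pair $(h,a)$ on it is invalid and that all later pairs on it are valid. All other pairs remain independent with their original distribution.

Let $y$ be the next trace. If $y$ uses a pair declared invalid, it is wrong. If it uses a pair declared valid, it shares the whole prefix up to that pair with an earlier trace. It then also uses the pair declared invalid on that trace, so it is again wrong. Otherwise none of its $T$ pairs has been revealed, and it is correct with probability $(\eta')^T$.

Summing over the position of the first correct trace, the success probability is at most
$$(Q+1)(\eta')^T\le e(Q+1)\eta^T.$$

There are at most $A^T$ incomplete prefixes. By Hoeffding's inequality, all of them satisfy $|S_h|\ge\eta A$ with probability at least $1-A^Te^{-2A(\eta'-\eta)^2}$. For large $A$, this exceeds $e/3$ and $\eta A>1$. Conditioning on this event gives a family satisfying A1–A2, with average success probability at most $3(Q+1)\eta^T$. □

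### C.3 Proof of Proposition 5

*Part 1.* Take the family of Theorem 4(1), but set $S_h=\emptyset$ whenever $h$ contains an invalid step. A1 still holds at every prefix with $V(h)=0$. Every wrong trace $y$ now has answer $\langle y\rangle$. Reading an answer therefore reveals only whether it is correct, and the proof of Theorem 4(1) applies.

*Part 2.* Take $A=10$. Let $V^0$ be the tree instance with $S_h=S$ for a fixed set $S$ of three steps. For sets $W_t\subseteq[10]\setminus S$ of size four, define hidden prefixes and $V^W$ as in Appendix C.1.

At an incomplete hidden prefix, the valid steps have mass $0.4$. The steps in $S$ share one wrong implied answer of mass $0.3$, and each remaining answer has mass $0.1$. At every other incomplete prefix, the valid steps have mass $0.3$ and each wrong answer has mass $0.1$. The margin is thus at least $0.1$ everywhere.

For A2, use the sets $Z(h)$ of the baseline tree instance. Add the answer $1$ at incomplete hidden prefixes, and replace the set by $\{1\}$ at hidden traces. The sets remain nested along every trace and disjoint for inequivalent siblings, so $\kappa=0$. The family has $1+35^T\le2^{AT}$ members.

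For uniformly random $W$, a fixed trace is hidden with probability at most $(4/7)^T$. The indistinguishability argument of Appendix C.1 gives $Q\ge\frac13(7/4)^T$. □
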